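# Stationary Experimentation, Imitation, and the Limits of Instability

Claude

*Autonomous unpublished manuscript*

**Abstract**

If an experimenter who is followed by imitators never narrows his search, must strong strategic substitutes keep play from converging? We study this question in the linear-quadratic, one-experimenter model of Gale and Rosenthal, with the search window drawn independently each period from a fixed distribution. Suppose that, among small steps, larger orders of magnitude are tried at least as often as smaller ones. Then the equilibrium is unstable whenever the best-response slope satisfies \(B\le B_*\approx-5.298\), and this constant is best possible. Without that restriction the answer is no: we construct a single window distribution under which unperturbed play converges with probability one for every \(B<1\) and every imitation speed in \((0,1)\). For nondecreasing \(g\ge0\), some window distribution attains the almost sure rate \(e^{-g(t)}\) from all initial conditions if and only if \(\sum_t g(t)^2/t^2<\infty\).

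## 1 Introduction

An agent who suspects that his environment may change has a reason to keep searching on the same scale forever. An agent who wants to settle down seems to need ever smaller steps. In this paper we ask how far these two aims conflict.

The setting is the model of Gale and Rosenthal (1999), hereafter [GR]. A game with linear best responses of slope \(B<1\) is played repeatedly. One agent, the experimenter, draws a trial action uniformly from a window around his current action and keeps it if it does better. The others, the imitators, close a fraction \(\lambda\) of the gap between their action and his.

With a fixed window and \(B\) sufficiently negative, [GR, Theorem 2] shows that the equilibrium is *unstable in the small*: play leaves a small neighborhood of it with probability one. Gale and Rosenthal (2001) later drew a sharp line between the convergent and nonconvergent parameters of that model. If instead the windows decrease to zero and have an infinite sum, play converges for every \(B<1\) [GR, Theorem 15]. (Theorem numbers refer to the June 1998 version.)

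These results suggest that, under strong substitutes, fluctuation is the price of never slowing down. To test the suggestion we let the window size be drawn afresh each period from a fixed distribution. We call this a *stationary rule*. The experimenter still needs no clock, no record of past trials, and no knowledge of \(B\) or \(\lambda\). In the absence of payoff shocks, and when the experimenter does not start exactly at the equilibrium action, we prove the following.

- Instability extends to a wide class of rules, with an exact constant. Call a rule *monotone* if, among small steps, larger orders of magnitude are tried at least as often as smaller ones. Uniform, Gaussian and power-law steps are examples. Every monotone rule is unstable in the small when \(B\le B_*\approx-5.298\), and one monotone rule converges for all \(B_*<B<1\) (Theorems 1 and 3).

- Instability does not extend to all stationary rules. A *ladder rule*, which draws its window from a sparse sequence of sizes, converges with probability one for every \(B<1\) and every \(0<\lambda<1\). It may use the unit window of [GR] with probability as close to one as we please (Theorem 6).

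- There is an exact limit on speed. For nondecreasing \(g\ge0\), a ladder rule attains the rate \(e^{-g(t)}\) for all these parameters at once if \(\sum_t g(t)^2/t^2<\infty\). If the sum diverges, no stationary rule attains that rate for any parameters (Theorems 10 and 11).

Thus the rate \(\exp(-\sqrt t/\ln t)\) is attainable and the rate \(\exp(-\sqrt{t/\ln t})\) is not. By comparison, none of the decreasing schedules covered by [GR, Theorem 15] attains \(t^{-2-\delta}\) for any \(\delta>0\) (Proposition 12).

Two lessons follow. First, what decides stability is how search effort is spread over scales, and not only whether search dies out. Second, strategic interaction does not affect which rates can be attained: the criterion is the same for every \(B<1\) as for \(B=0\), where the experimenter simply maximizes a fixed function.

Section 2 treats monotone and nearly monotone rules, and Section 3 treats ladder rules and rates. Section 4 shows that ladder rules barely amplify small payoff shocks. Earlier work is discussed in Section 5.

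We end this section with the formal model. Throughout, \(B<1\) and \(0<\lambda<1\). The experimenter plays \(X_t\) and the representative imitator plays \(Y_t\). Given \((x_0,y_0)\),
\[
Y_t=\lambda X_{t-1}+(1-\lambda)Y_{t-1},
\]
\[
X_t=\begin{cases}X_{t-1}+\omega_t&\text{if } |X_{t-1}+\omega_t-BY_t-\varepsilon_t|\le|X_{t-1}-BY_t-\varepsilon_t|,\\ X_{t-1}&\text{otherwise.}\end{cases}
\]
Here \(\omega_t=d_tU_t\), and the \(U_t\) are independent and uniform on \([-1,1]\). The shocks satisfy \(|\varepsilon_t|\le\varepsilon\). They are otherwise arbitrary, provided that \(\omega_t\) is independent of \(\mathcal F_{t-1}=\sigma(\omega_1,\dots,\omega_{t-1},\varepsilon_1,\dots,\varepsilon_t)\). When \(\varepsilon=0\), the symmetric equilibrium is the origin.

Under a stationary rule the \(d_t\) are positive, i.i.d., and independent of the \(U_t\). The rule is *bounded* if \(d_t\le1\). The trial step has density \(f(|s|)\), where
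\[
f(s)=E\big[(2d_1)^{-1}\mathbf 1\{d_1\ge s\}\big],\qquad s>0.
\]
The function \(f\) is nonincreasing, and positive near zero. Conversely, every symmetric density that is nonincreasing on \((0,\infty)\) arises in this way (Khinchin's theorem; Feller (1971), Section V.9). We put
\[
q(s)=sf(s),\qquad \Gamma(r)=\int_0^r f(s)\,ds .
\]
Since \(f(s)\,ds=q(s)\,d\ln s\), the function \(q\) measures how often steps of order \(s\) are tried. Note that \(q(r)\le\Gamma(r)\to0\) as \(r\to0\).

It is convenient to use the coordinates \(x\) and \(z=x-y\), and the norm \(R=|x|+|z|\). Let \(\gamma=1-\lambda\) and \(L=2(1-B)>0\). Define \(S(\ell)=-\omega_t\) if \(-\omega_t\) lies between \(0\) and \(\ell\), and \(S(\ell)=0\) otherwise. One transition is then
\[
x'=x-S,\qquad z'=\gamma z-S,\qquad S=S(\ell),\qquad \ell=Lx+2B\gamma z-2\varepsilon_t. \tag{1}
\]
In particular,
\[
|S|\le|\ell|\le C(R+\varepsilon),\qquad E|S|=\int_0^{|\ell|}q(s)\,ds. \tag{2}
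\]
One-step expectations are conditional on \(\mathcal F_{t-1}\), and \(\Delta V=EV(x',z')-V(x,z)\). The positive constants \(c\) and \(C\) may change from line to line. They may depend on the rule, \(B\) and \(\lambda\), but not on the current state, the date or the shocks.

## 2 Regular Search Rules

For \(A\ge1\), call a stationary rule *\(A\)-regular* if there is \(s_0>0\) such that
\[
q(s)\le A\,q(s')\qquad\text{whenever } 0<s\le s'\le s_0 .
\]
A monotone rule is a 1-regular rule. Because \(f\) is nonincreasing, an \(A\)-regular rule satisfies
\[
q(s)\le\max\{A,s/r\}\,q(r)\qquad\text{for all } s>0,\ 0<r\le s_0. \tag{3}
\]

The threshold comes from the function
\[
J(v)=\int_0^v\frac{\ln|1-u|}{u}\,du,
\]
which is minus the real part of the dilogarithm. It decreases from \(J(0)=0\), through \(J(1)=-\pi^2/6\), to \(J(2)=-\pi^2/4\), and then increases to infinity. For \(v\ge1\),
\[
J(v)=\tfrac12\ln^2v-\frac{\pi^2}{3}+\sum_{n\ge1}\frac1{n^2v^n}.
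\]
Its unique positive zero is \(L_*\approx12.595\). We define \(B_*=1-L_*/2\approx-5.298\).

### 2.1 Instability in the Small

**Theorem 1** *Suppose that \(\varepsilon=0\), the rule is \(A\)-regular, and*
\[
J(2-2B)\ge(A-1)\pi^2/4 .
\]
*Then there is \(\eta>0\) such that, from every initial condition with \(x_0\ne0\), with probability one \(R_t>\eta\) infinitely often. In particular, this holds for every monotone rule when \(B\le B_*\).*

Since \(J\) is unbounded, every regular rule is unstable under sufficiently strong substitutes.

To see where \(J\) comes from, suppose that the imitators have caught up, so \(z=0\). The expected change in \(\ln|x|\) is then
\[
\int_0^L\ln|1-u|\,q(u|x|)\,\frac{du}u .
\]
Steps with \(u<2\) move inward, and steps with \(u>2\) overshoot outward. Among nondecreasing weights \(q\), a constant weight is the most favorable to stability, and it gives a multiple of \(J(L)\).

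The proof must also handle the imitators' lag and the case of equality. For these purposes put
\[
Q=\Gamma(R)-\Gamma(|x|)\ge0,\qquad I=\int_{|x|}^{|x'|}\big(\Gamma(s)-\Gamma(|x|)\big)\frac{ds}s\ge0 .
\]

**Lemma 2** *Under the hypotheses of Theorem 1 there are positive constants \(C_1,C_2,c_3,\kappa\) such that, when \(x\ne0\) and \(R\) is sufficiently small,*

*(a) \(E\ln|x'/x|\ge-C_1q(R)|z|/R\);*

*(b) \(\Delta Q\le-\lambda q(R)|z|/R+C_2q(R)^2\);*

*(c) \(EI\ge c_3q(R)^2\) if \(|z|\le\kappa R\).*

**Proof:** See Appendix.

**Proof of Theorem 1:** Let \(K_1=(2C_1+1)/\lambda\) and \(K_2=(K_1C_2+1)/c_3\). Define
\[
\psi(r)=\int_r^1\big(1+K_2\Gamma(s)\big)\frac{ds}s,\qquad W=\psi(|x|)+K_1Q .
\]
Then \(W\ge\ln(1/|x|)\ge0\) when \(R\le1\), and
\[
\psi(|x'|)-\psi(|x|)=-\big(1+K_2\Gamma(|x|)\big)\ln|x'/x|-K_2I .
\]
Choose \(\eta\) so small that Lemma 2 applies on \(\{R\le\eta\}\), that this set and its one-step successors lie in \(\{R\le1\}\), and that
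\[
K_2\Gamma(\eta)\le1,\qquad (K_1C_2+1)\Gamma(\eta)\le\kappa .
\]
For \(R\le\eta\) and \(x\neq0\), Lemma 2 gives
\[
\Delta W\le-q(R)\frac{|z|}R+K_1C_2q(R)^2-(K_1C_2+1)q(R)^2\,\mathbf 1\{|z|\le\kappa R\}\le-q(R)^2 .
\]

Because trials have a density, \(X_t\ne0\) for all \(t\) with probability one. Start with \(R_0\le\eta\), and let \(\sigma\) be the first date at which \(R_t>\eta\). Then
\[
W_{t\wedge\sigma}+\sum_{s<t\wedge\sigma}q(R_s)^2
\]
is a nonnegative supermartingale, so almost every path of it is bounded. On such a path with \(\sigma=\infty\), boundedness of \(W_t\) keeps \(|X_t|\) away from zero. Then \(q(R_t)\ge|X_t|f(\eta)\) is bounded away from zero and the sum diverges, a contradiction.

Hence \(\sigma<\infty\) with probability one. Applying this at each date by the Markov property proves the theorem. ■

### 2.2 Sharpness of the Threshold

Consider the rule with
\[
f(s)=\frac1{s(2-\ln s)^2}\quad(0<s\le1),\qquad f(s)=0\quad(s>1). \tag{4}
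\]
This \(f\) is nonincreasing and has integral \(1/2\), and \(q(s)=(2-\ln s)^{-2}\) increases on \((0,1]\). So (4) is a bounded monotone rule.

**Theorem 3** *Suppose that \(\varepsilon=0\) and \(B_*<B<1\). Under the rule (4), from every initial condition, \(R_t\to0\) with probability one.*

Theorems 1 and 3 together say that a globally convergent monotone rule exists exactly when \(B>B_*\). The proof uses two lemmas that we shall need again. The first is a variant of the stability in the large proved in [GR].

**Lemma 4** *Fix a bounded stationary rule and an initial condition.*

*(a) There is a constant \(\bar R\) such that \(R_t\le\bar R\) for all \(t\), whenever \(\varepsilon\le1\).*

*(b) For every \(\eta>0\) there are \(\varepsilon_0>0\) and \(N<\infty\) with the following property. If \(\varepsilon\le\varepsilon_0\), then from any finite stopping time the conditional expected wait until \(R_t\le\eta\) is at most \(N\).*

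**Proof:** See Appendix.

**Lemma 5** *Suppose that \(\varepsilon=0\) and the rule is stationary and bounded. Let \(V\ge0\) tend to zero as \(R\to0\), with \(\inf\{V:R>r\}>0\) for every \(r>0\). If \(\Delta V\le0\) near the origin, then from every initial condition \(R_t\to0\) with probability one.*

**Proof:** Fix a small \(r>0\) and \(\delta\in(0,1)\). By Lemma 4 the chain reaches a state where \(V\le\delta\inf\{V:R>r\}\). From then on, \(V\) is a nonnegative supermartingale until \(R\) exceeds \(r\). By the maximal inequality, \(R\) ever does so with probability at most \(\delta\). Since \(\delta\) and \(r\) are arbitrarily small, the result follows. ■

**Proof of Theorem 3:** As \(\theta\downarrow0\),
\[
\frac1\theta\int_0^L\big(|1-u|^\theta-1\big)\frac{du}u\to J(L)<0 .
\]
We may therefore fix \(\theta\in(0,1)\) and \(c_0>0\) such that
\[
\int_0^v\big(|1-u|^\theta-1\big)\frac{du}u\le-2c_0
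\]
for all \(v\) in a compact neighborhood of \(L\) in \((0,\infty)\). Choose \(\kappa<1/2\) so that \(|z|\le\kappa R\) puts \(v=\ell/x\) in this neighborhood.

Let \(V=|x|^\theta+\delta|z|^\theta\), with \(\delta>0\) to be chosen. By (1)–(3),
\[
|x'|^\theta\le|x|^\theta+|S|^\theta,\qquad |z'|^\theta\le\gamma^\theta|z|^\theta+|S|^\theta,\qquad E|S|^\theta\le C_0R^\theta q(R)
\]
for some constant \(C_0\) and all small \(R>0\).

*Case 1: \(|z|\le\kappa R\).* Here \(R/2\le|x|\le R\), and
\[
E|x'|^\theta-|x|^\theta=|x|^\theta q(R)\int_0^v\big(|1-u|^\theta-1\big)\frac{q(u|x|)}{q(R)}\frac{du}u .
\]
The ratio \(q(u|x|)/q(R)\) is bounded on the range of integration. For each \(u>0\) it tends to one as \(R\to0\), uniformly over \(|x|\in[R/2,R]\). So for small \(R\) the integral is at most \(-c_0\), and
\[
\Delta V\le(-c_0/2+\delta C_0)R^\theta q(R).
\]
This is negative if we take \(\delta=c_0/(4C_0)\).

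*Case 2: \(|z|>\kappa R\).* Here
\[
\Delta V\le\big[-\delta(1-\gamma^\theta)\kappa^\theta+(1+\delta)C_0q(R)\big]R^\theta,
\]
which is negative for small \(R\).

The origin is absorbing, so Lemma 5 applies. ■

## 3 Asymptotic Stability for Every Slope

### 3.1 Ladder Rules

By Theorem 1, a rule that converges for every \(B<1\) cannot be \(A\)-regular for any \(A\). Its weight \(q\) must oscillate near zero by unbounded factors. We now construct such a rule.

Take positive sequences \(\{p_k\}\) and \(\{b_k\}\), \(k\ge0\), with the following properties:

- (L1) \(p_k\) is nonincreasing, \(\sum_kp_k=1\), and \(p_{k+1}\ge p_k/2\) for \(k\ge1\);
- (L2) \(2\le b_k\le b_{k+1}\le2b_k\), and \(b_k\to\infty\);
- (L3) \(p_kb_k^n\to0\) as \(k\to\infty\), for every \(n\).

The associated *ladder rule* uses the window \(d_t=D_k\) with probability \(p_k\), where
\[
D_0=1,\qquad D_{k+1}=D_k/b_k^3 .
\]
For example, take \(b_k=\ln(k+8)\) and \(p_0=0.99\), and for \(k\ge1\) let \(p_k\) be proportional to \(1/[(k+8)\ln^2(k+8)]\).

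**Theorem 6** *Fix a ladder rule and let \(\varepsilon=0\). For every \(B<1\), every \(0<\lambda<1\) and every initial condition, \(R_t\to0\) with probability one.*

The idea is that each rung acts as a ratchet. Put
\[
r_k=b_kD_k .
\]
When \(|x|\) lies between \(D_k\) and \(r_k\), the window \(D_k\) is too small to overshoot and pushes the state inward. Larger windows could overshoot, but their trials almost never succeed. This belt is therefore very hard to cross outward. Below \(D_k\), the window \(D_k\) produces the fluctuations of [GR]. From time to time, however, one of its trials lands within \(r_{k+1}\) of the origin, and the next belt takes over.

To turn this into a proof, let \(k(r)=k\) for \(r_{k+1}\le r<r_k\), and let \(k(r)=0\) for \(r\ge r_0\). Write
\[
p(r)=p_{k(r)},\qquad b(r)=b_{k(r)},\qquad \rho(r)=p(r)\,b(r)^{-23}.
\]
Our Lyapunov function is \(V(x,z)=F(|x|)+G(|z|)\), where
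\[
F(r)=\sum_{j\ge0}r_j^2\min\{1,r/r_j\}^9,\qquad G(r)=\int_0^r\sqrt{p(s)}\,s\,ds .
\]
The function \(F\) is a staircase that rises steeply across each belt. The function \(G\) accounts for the imitators' lag. We first record some elementary bounds.

**Lemma 7** *For a ladder rule:*

*(a) \(4\le r_k/r_{k+1}\le b_k^3\) and \(b_k^{-2}D_k\le r_{k+1}\le D_k/2\).*

*(b) The functions \(p\) and \(\rho\) are nondecreasing, and they change by at most a constant factor when the argument is doubled. As \(r\to0\), \(p(r)\to0\) and \(p(r)^{3/2}/\rho(r)\to0\).*

*(c) \(\sum_{j\le k}p_j/D_j\le Cp_k/D_k\) and \(q(s)\le Cp(s)\).*

*(d) \(F\) is Lipschitz, with \(0\le F'(r)\le18r\) almost everywhere, and \(c\min\{R,1\}^3\le V\le9R^2\).*

**Proof:** See Appendix.

The next lemma is the central step.

**Lemma 8** *There is \(c>0\) such that, for all sufficiently small \(r>0\) and all \(v\in[L/2,2L]\),*
\[
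EF\big(|r-S(vr)|\big)-F(r)\le-c\,\rho(r)\,r^2 .
\]

**Proof:** Let \(k=k(r)\), which tends to infinity as \(r\to0\). The left side equals \(\sum_jp_j\Delta_j\), where
\[
\Delta_j=\frac1{2D_j}\int_0^{\min\{D_j,vr\}}\big[F(|r-s|)-F(r)\big]\,ds .
\]
Let \(a=r^9/r_k^7\) be the \(k\)-th term of \(F(r)\). The terms with index above \(k\) are already at their maxima and cannot increase. Since \(|r-s|\le(2L+1)r\) and \(\sum_{j\le k}r_j^{-7}\le2r_k^{-7}\), the remaining terms together increase by at most \(Ca\).

For \(j>k\) we have \(D_j\le r\), so \(\Delta_j\le0\). For the larger windows, Lemma 7(c) gives
\[
\sum_{j<k}p_j\Delta_j\le Car\sum_{j<k}\frac{p_j}{D_j}\le Cp_k\frac{ar}{D_{k-1}}. \tag{5}
\]
It remains to show that the window \(D_k\) outweighs (5).

*Case 1: \(\min\{D_k,vr\}\le2r\).* No accepted step from this window increases any term of \(F\). For \(s\le r\), the \(k\)-th term falls by at least \(as/r\). Put \(m=\min\{D_k/r,\,r/D_k\}\). Then
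\[
\Delta_k\le-\frac{a\min\{D_k,vr,r\}^2}{4rD_k}\le-c\,am .
\]
Since \(b_k^{-2}\le r/D_k\le b_k\), we have \(m\ge b_k^{-2}\) and
\[
\frac r{D_{k-1}}=\frac{r/D_k}{b_{k-1}^3}\le\frac{b_k^2\,m}{b_{k-1}^3}\le\frac{8m}{b_k}.
\]
So (5) is at most \(Cp_kam/b_k\), and for large \(k\) the total is at most \(-cp_kam\). Finally, \(a=r^2(r/r_k)^7\ge r^2b_k^{-21}\), so \(am\ge r^2b_k^{-23}\).

*Case 2: \(\min\{D_k,vr\}>2r\).* The range of integration contains the interval \(|s-r|\le r_{k+1}/2\). On this interval the \((k+1)\)-st term of \(F\) falls by at least \(r_{k+1}^2/2\). Together with (5), this gives
\[
\sum_jp_j\Delta_j\le\frac{p_k}{D_k}\Big(Car-\frac{r_{k+1}^3}4\Big).
\]
In this case \(r<D_k=r_k/b_k\), so
\[
ar=\frac{r^{10}}{r_k^7}\le\frac{r_k^3}{b_k^{10}}\le\frac{r_{k+1}^3}{b_k}.
\]
For large \(k\) the total is therefore at most \(-p_kr_{k+1}^3/(8D_k)\). By Lemma 7(a), this is at most \(-p_kb_k^{-8}r^2/8\). ■

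We now restore the imitators' lag. We also allow shocks, for use in Section 4.

**Proposition 9** *For a ladder rule there are constants \(c,C>0\), \(K\ge1\) and \(\eta\in(0,1]\) such that, whenever \(R\le\eta\),*
\[
\Delta V\le-c\,\rho(R)R^2\quad\text{if } R\ge K\varepsilon \text{ and } R>0,
\]
\[
\Delta V\le C\,p(\varepsilon)\,\varepsilon^2\quad\text{if } R<K\varepsilon .
\]

**Proof:** Choose \(\kappa<1/2\) so that \(|z|\le\kappa R\) and \(\varepsilon\le\kappa R\) together imply \(\ell/x\in[L/2,2L]\). Put \(K=1/\kappa\) and \(\hat R=\max\{R,\varepsilon\}\).

By (2) and Lemma 7, \(|S|\le C\hat R\) and \(E|S|\le Cp(\hat R)\hat R\). The bounds on the derivatives of \(F\) and \(G\) then give
\[
EF(|x'|)-F(|x|)\le Cp(\hat R)\hat R^2, \tag{6}
\]
\[
EG(|z'|)-G(\gamma|z|)\le Cp(\hat R)^{3/2}\hat R^2. \tag{7}
\]
Adding these proves the second assertion. For the first, \(\hat R=R\), and there are two cases.

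If \(|z|\le\kappa R\), then \(|x|\ge R/2\). We use Lemma 8, with \(r=|x|\), in place of (6) and obtain
\[
\Delta V\le\big[-c\rho(R)+Cp(R)^{3/2}\big]R^2 .
\]
If \(|z|>\kappa R\), then \(G(|z|)-G(\gamma|z|)\ge c\sqrt{p(R)}\,R^2\), and so
\[
\Delta V\le\big[-c\sqrt{p(R)}+Cp(R)\big]R^2 .
\]
By Lemma 7(b), the negative term dominates in each case when \(R\) is small. Since \(\rho\le\sqrt p\), the result follows. ■

**Proof of Theorem 6:** Apply Lemma 5, using Lemma 7(d) and Proposition 9 with \(\varepsilon=0\). ■

### 3.2 The Attainable Rates

In this subsection \(\varepsilon=0\), and \(g\) is a nonnegative, nondecreasing function on the positive integers.

**Theorem 10** *Suppose that \(\sum_tg(t)^2/t^2<\infty\). For any prescribed \(p_0\in[1/2,1)\) there is a ladder rule with the following property. For every \(B<1\), every \(0<\lambda<1\) and every initial condition, with probability one*
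\[
R_t\le e^{-g(t)}\quad\text{for all sufficiently large } t .
\]

**Proof:** We first bound the speed of an arbitrary ladder rule, and then choose the rule.

*Step 1. There is a constant \(K_3\) such that, with \(T_n=\lceil K_3n/\rho(e^{-2n})\rceil\), with probability one \(\sup_{t\ge2T_n}R_t\le e^{-n}\) for all large \(n\).*

Take \(\eta\) from Proposition 9, and suppose first that \(R_0\le\eta\). Let \(\sigma\) be the first date with \(R_t>\eta\), and let \(\tau\) be the first date with \(R_t\le e^{-2n}\). Before \(\tau\wedge\sigma\) we have \(V\ge ce^{-6n}\) and \(\Delta V\le-c_1\rho(e^{-2n})V\), for some \(c_1>0\). Hence
\[
\Pr(\tau\wedge\sigma>T)\le Ce^{6n}\exp\big(-c_1\rho(e^{-2n})T\big).
\]
With \(K_3=7/c_1\), this is at most \(Ce^{-n}\) at \(T=T_n\).

At \(\tau\) we have \(V\le9e^{-4n}\), whereas \(V\ge ce^{-3n}\) wherever \(R>e^{-n}\). For large \(n\), the maximal inequality therefore bounds by \(Ce^{-n}\) the probability that \(R\) exceeds \(e^{-n}\) after \(\tau\). By the Borel–Cantelli lemma, almost surely on \(\{\sigma=\infty\}\) we have \(\sup_{t\ge T_n}R_t\le e^{-n}\) for all large \(n\).

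The same argument can be started at any fixed date \(m\). By Theorem 6, almost every path stays in \(\{R\le\eta\}\) from some date \(m\) on. Since \(m\le T_n\) for large \(n\), Step 1 follows.

*Step 2. Choice of the probabilities.*

Replacing \(g(t)\) by \(\max\{g(t),\ln t\}\), we may assume that \(g\) is unbounded. For \(n\ge1\) let \(t_n=\min\{t:g(t)>n-1\}\). Then
\[
\sum_n\frac n{t_n}\le\sum_nn\sum_{t\ge t_n}\frac1{t^2}\le\sum_t\frac{(g(t)+1)^2}{t^2}<\infty .
\]
Choose positive \(\theta_n\uparrow\infty\) with \(\sum_nn\theta_n/t_n<\infty\). For \(k\ge1\) put
\[
\alpha_k=\sum_{n\ge k/4}\theta_n/t_n .
\]
This sequence is nonincreasing and summable. Since \(t_n\) is nondecreasing, \(\alpha_{2n}\ge\theta_{\lceil n/2\rceil}\,n/(2t_n)\).

Set \(\beta_1=\alpha_1\) and \(\beta_{k+1}=\max\{\alpha_{k+1},\beta_k/2\}\). The sequence \(\beta_k\ge\alpha_k\) is nonincreasing, and it is summable because \(\beta_k\le\sum_{j\le k}2^{j-k}\alpha_j\). For \(k\ge1\) take \(p_k\) proportional to \(\beta_k\), with total mass \(1-p_0\). Then (L1) holds, and \(p_{2n}t_n/n\to\infty\).

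*Step 3. Choice of the gaps.*

Let \(b_k\) satisfy (L2) and grow so slowly that (L3) holds and
\[
p_{2n}\,b_{2n}^{-23}\,t_n/n\to\infty .
\]
None of these choices involves \(B\) or \(\lambda\).

Lemma 7(a) gives \(k(e^{-2n})\le2n\) for large \(n\), so \(\rho(e^{-2n})\ge p_{2n}b_{2n}^{-23}\). Hence \(2T_n\le t_n\) for large \(n\), whatever the value of \(K_3\). For large \(t\), put \(n=\lceil g(t)\rceil\). Then \(t\ge t_n\ge2T_n\), and Step 1 gives \(R_t\le e^{-n}\le e^{-g(t)}\). ■

The summability condition cannot be weakened.

**Theorem 11** *For every stationary rule, all \(B\) and \(\lambda\), and every initial condition with \(x_0\ne0\),*
\[
E\sum_{t\ge1}\frac1{t^2}\Big(\ln\frac{|x_0|}{\min_{0\le s\le t}|X_s|}\Big)^2\le170 .
\]
*Consequently, if \(\sum_tg(t)^2/t^2=\infty\), then with probability one \(|X_t|>e^{-g(t)}\) infinitely often.*

The reason is that progress at a given scale requires trials of about that scale, and a stationary rule has only one unit of probability to share among all scales.

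**Proof:** Let \(M_t\) be the least of \(|x_0|\) and the numbers \(|X_{s-1}+\omega_s|\), \(1\le s\le t\). Then \(0<M_t\le\min_{s\le t}|X_s|\) almost surely. Put
\[
H_t=\ln\frac{|x_0|}{M_t},\qquad \xi_t=H_t-H_{t-1},
\]
\[
\mu_t=E[\xi_t\mid\mathcal F_{t-1}],\qquad w_t=E[1-e^{-\xi_t}\mid\mathcal F_{t-1}].
\]

Condition on \(\mathcal F_{t-1}\), and write \(m=M_{t-1}\) and \(x=|X_{t-1}|\ge m\). At \(r\in(0,m)\), the absolute value of the trial point has density \(f(x-r)+f(x+r)\). This lies between \(f(x-r)\) and \(2f(x-r)\).

For \(i=1,2\), the function \(\ln^i(m/r)/(1-r/m)\) is decreasing in \(r\), while \(f(x-r)\) is nondecreasing. Oppositely monotone functions have nonpositive covariance. Applying this under the probability density \((2/m)(1-r/m)\) on \((0,m)\) gives
\[
E[\xi_t^i\mid\mathcal F_{t-1}]\le2\int_0^m\ln^i(m/r)f(x-r)\,dr\le4\,i!\int_0^m\Big(1-\frac rm\Big)f(x-r)\,dr\le4\,i!\,w_t .
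\]
Since \(w_t\le\mu_t\), we obtain
\[
\mu_t\le4w_t,\qquad E[\xi_t^2\mid\mathcal F_{t-1}]\le8\mu_t. \tag{8}
\]

Next, \(f(x-r)\le f(m-r)\), so \(\mu_t\le h(m)\), where
\[
h(m)=2m\int_0^1|\ln(1-u)|\,f(mu)\,du .
\]
The function \(h(m)/m\) is nonincreasing, and its integral over \((0,\infty)\) is \(-J(1)=\pi^2/6\). Therefore, on almost every path,
\[
\sum_th(M_{t-1})\big(1-e^{-\xi_t}\big)\le\sum_t\int_{M_t}^{M_{t-1}}\frac{h(m)}m\,dm\le\frac{\pi^2}6 .
\]
Since \(\mu_t^2\le4h(M_{t-1})w_t\), it follows that \(E\sum_t\mu_t^2\le2\pi^2/3<7\).

Let \(\Lambda_t=\mu_1+\dots+\mu_t\). Hardy's inequality (Hardy, Littlewood and Pólya (1952), Theorem 326) states that \(\sum_t(\Lambda_t/t)^2\le4\sum_t\mu_t^2\). Also \(H_t-\Lambda_t\) is a martingale, so by (8) and the Cauchy–Schwarz inequality,
\[
E(H_t-\Lambda_t)^2\le8E\Lambda_t\le8\sqrt{7t}.
\]
Thus
\[
E\sum_t\frac{H_t^2}{t^2}\le56+16\sqrt7\sum_tt^{-3/2}<170 .
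\]
Finally, on a path with \(|X_t|\le e^{-g(t)}\) for all large \(t\), we have \(H_t\ge g(t)+\ln|x_0|\) for all large \(t\). If \(\sum_tg(t)^2/t^2=\infty\), such paths must have probability zero. ■

For comparison, here is the limit on the schedules of [GR, Theorem 15].

**Proposition 12** *Suppose that the windows \(d_t\) are deterministic and nonincreasing, that \(\sum_td_t=\infty\), and that \(x_0\ne0\). For every \(\delta>0\), with probability one \(|X_t|>t^{-2-\delta}\) infinitely often.*

**Proof:** A trial made at a date \(s\le t\) lands in \([-r,r]\) with probability at most \(r/d_t\). So \(\Pr(|X_t|\le r)\le tr/d_t\) for \(r<|x_0|\). Because \(\sum_td_t=\infty\), there are infinitely many dates with \(d_t\ge t^{-1-\delta/2}\). Along these dates \(\Pr(|X_t|\le t^{-2-\delta})\to0\), which proves the claim. ■

## 4 The Perturbed Model

Continual search is motivated by payoffs that move. One might fear that Theorem 6 is fragile, because small shocks could restart large cycles. The next result shows that, in mean square, the response to shocks exceeds their size by at most a slowly growing factor.

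**Theorem 13** *Fix a ladder rule, \(B<1\), \(0<\lambda<1\) and an initial condition. There are \(C\) and \(\varepsilon_0>0\) such that, for \(0<\varepsilon\le\varepsilon_0\) and every shock process allowed in Section 1,*
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}ER_t^2\le C\,b(\varepsilon)^{23}\,\varepsilon^2 .
\]

For small \(\varepsilon\) we have \(k(\varepsilon)\le\ln(1/\varepsilon)\). So the factor \(b(\varepsilon)^{23}\) can be made to diverge as slowly as we wish, and this is compatible with the choices in Theorem 10. In the example of Section 3.1 the factor is \(O((\ln\ln(1/\varepsilon))^{23})\).

**Proof:** Take \(\eta\) and \(K\) from Proposition 9. Let \(\nu=\inf\{V:R>\eta\}>0\), and choose \(\eta'<\eta\) with \(9\eta'^2\le\nu/2\). Take \(\bar R\), \(N\) and \(\varepsilon_0\le1\) from Lemma 4, applied to \(\eta'\). In this proof constants may also depend on the initial condition.

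An *excursion* begins at a date with \(R_t>\eta\), unless one is already in progress. It ends at the next date with \(R_t\le\eta'\). Its dates include the first and exclude the last. All other dates are *quiet*, and Proposition 9 applies at each of them. Let \(N_T\) be the number of excursions begun before \(T\).

A completed excursion lowers \(V\) by at least \(\nu/2\), and \(0\le V\le9\bar R^2\) at all dates. Summing the increments of \(V\) and taking expectations therefore gives
\[
\frac\nu2EN_T+c\,\rho(\varepsilon)\,E\sum_{t<T}R_t^2\,\mathbf 1\{t\text{ quiet},\,R_t\ge K\varepsilon\}\le C+CTp(\varepsilon)\varepsilon^2 .
\]
Here we used \(\rho(R_t)\ge\rho(\varepsilon)\) for \(R_t\ge K\varepsilon\).

We now split \(\sum_{t<T}ER_t^2\) into three parts.

- Quiet dates with \(R_t<K\varepsilon\) contribute at most \(TK^2\varepsilon^2\).
- The other quiet dates contribute at most \(C/\rho(\varepsilon)+CTb(\varepsilon)^{23}\varepsilon^2\).
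- By Lemma 4, excursions contribute at most \(\bar R^2N\,EN_T\le C+CT\varepsilon^2\).

Divide by \(T\) and let \(T\to\infty\). ■

## 5 Discussion

### 5.1 Model Variations

*Other acceptance criteria.* The proof of Theorem 11 uses only two facts: the experimenter either stays put or moves to the trial point, and he cannot foresee future trials. The bound therefore holds for any payoff function and any behavior of the imitators.

*Other step distributions.* Random windows generate exactly the symmetric unimodal step densities. Theorems 1 and 11 use unimodality, and we make no claim about other step distributions.

*Several experimenters.* All the results concern one experimenter. With several, the imitators' catching up no longer reduces the state to one dimension, and Lemma 8 would need a replacement.

### 5.2 Parameters and Constants

A ladder rule does not depend on \(B\) or \(\lambda\), but the neighborhood in Proposition 9 does, and it may be extremely small. Theorems 6, 10 and 13 are asymptotic statements. They leave room for a long initial phase of cycles.

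The condition in Theorem 1 is sharp for \(A=1\); we do not claim that it is sharp for \(A>1\). The exponent 23 has not been optimized. We also leave open whether one stationary rule can give the bound of Theorem 13, for all \(B<1\), with no diverging factor.

### 5.3 Related Literature

The model is due to [GR]. So are two ideas used throughout: that imitators catch up between significant successes, and that instability can be read from the expected change in \(\ln|x|\). Gale and Rosenthal (2001) characterize convergence in their model for almost all parameter values. Our question concerns the range of possible behavior as the search distribution varies.

Spreading a fixed step distribution over many scales is a known device in optimization. Nekrutkin and Tikhomirov (1993) and Tikhomirov (2006) estimate the speed of Markov random search that accepts only improvements. Rowe and Hidović (2004) use a truncated density proportional to \(1/s\), of which (4) is an integrable relative. Dietzfelbinger, Rowe, Wegener and Woelfel (2008) prove that the best fixed distribution for blind search on \(\{0,\dots,n\}\) takes \(\Theta(\log^2n)\) expected steps. They note that steps supported on powers of two attain this order.

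The square-root scale in Theorems 10 and 11, and the idea of a probability budget shared among scales, should be credited to that literature. Its objective function is fixed, however, so an accepted step never loses ground. Here an accepted step can multiply the distance from equilibrium by as much as \(1-2B\), even when the imitators have caught up. Theorem 1 shows that spreading trials regularly over scales then fails for strong substitutes. The contributions of the present paper are the exact threshold for that failure under monotone rules, the widening gaps that overcome it for every slope, and the summability criterion for almost sure rates.

Dindoš and Mezzetti (2006) prove convergence of better-reply dynamics in classes of aggregative games in which all players search. Bervoets, Bravo and Faure (2020) obtain convergence of payoff-based learning in several classes of continuous games by using vanishing steps. Finally, adding a small correction to a Lyapunov function to absorb a fast variable, as we do with \(Q\) and \(G\), is a standard averaging technique; see Kushner (1984).

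## Appendix

**Proof of Lemma 2**

By symmetry assume \(x>0\). Take \(R\) so small that \(|\ell|\) and \(5R\) are at most \(s_0\). Put \(v=\ell/x=L+2B\gamma z/x\) and \(m=\sup_{s\le2x}q(s)\). By (3), \(m\le Cq(R)\).

(a) If \(v\le0\), then \(x'\ge x\) and there is nothing to prove. If \(v>0\), then
\[
E\ln|x'/x|=\int_0^v\ln|1-u|\,q(ux)\,\frac{du}u .
\]
For \(u<2\) the logarithm is negative and \(q(ux)\le m\). For \(2<u\le v\) it is positive and \(q(ux)\ge m/A\). So the integral is at least \(mJ_A(v)\), where
\[
J_A(v)=J(2)+\frac{J(\max\{v,2\})-J(2)}A .
\]
The hypothesis of Theorem 1 says precisely that \(J_A(L)\ge0\). The function \(J_A\) is Lipschitz and bounded below. Hence
\[
J_A(v)\ge-C\min\{1,|z|/x\}\ge-2C|z|/R,
\]
which proves (a). Restricting the integral to \(u<2\) also shows that, for every \(v\),
\[
E\ln^+(x/|x'|)\le m\pi^2/4\le Cq(R). \tag{9}
\]

(b) By (1), \(R'\le R-\lambda|z|+2|S|\). By (2) and (3), \(E|S|\le CRq(R)\). Since \(f\) is nonincreasing,
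\[
E\Gamma(R')-\Gamma(R)\le f(R)\,E(R'-R)\le-\lambda q(R)|z|/R+Cq(R)^2 .
\]
Regularity gives \(\Gamma(x)-\Gamma(|x'|)\le Aq(R)\ln^+(x/|x'|)\). Taking expectations and using (9) proves (b).

(c) Since \(J(L)\ge0\), we have \(L\ge L_*>12\). Choose \(\kappa<1/2\) so that \(|z|\le\kappa R\) implies \(v\ge5\). Then \(x\ge R/2\), and for \(x\le s\le5x\),
\[
q(s)\ge q(x)/A\ge q(R)/(2A).
\]
The event \(4x\le S\le5x\) therefore has probability at least \(cq(R)\). On this event \(|x'|\ge3x\), so
\[
I\ge\big(\Gamma(2x)-\Gamma(x)\big)\ln(3/2)\ge cq(R).
\]
Since \(I\ge0\) always, (c) follows. ■

**Proof of Lemma 4**

(a) From \(|z'|\le\gamma|z|+1\) we get \(|z|\le\bar Z=\max\{|x_0-y_0|,1/\lambda\}\) at all dates. Put \(\bar X=1+(2|B|\bar Z+2)/L\). If \(|x|\ge\bar X\), then \(\ell\) has the sign of \(x\) and \(|S|\le1\le|x|\), so \(|x'|\le|x|\). Hence \(|X_t|\le\max\{|x_0|,\bar X+1\}\) at all dates.

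(b) Let \(K_0=1+(3+4|B|/\lambda)/L\). Choose \(\delta\in(0,1]\) with \(f(\delta)>0\) and \((K_0+2/\lambda)\delta\le\eta\), and put \(\varepsilon_0=\delta\).

Call date \(t\) *favorable* if \(-\omega_t\operatorname{sgn}X_{t-1}\in[\delta/2,\delta]\), where \(\operatorname{sgn}0=1\). Given the past, each date is favorable with probability at least \(\delta f(\delta)/2\).

Consider a run of favorable dates. During it \(|z'|\le\gamma|z|+\delta\). So after a number of dates bounded in terms of \(\bar R\), we have \(|z|\le2\delta/\lambda\) for the rest of the run. From then on, as long as \(|x|\ge K_0\delta\),
\[
\ell\operatorname{sgn}x\ge L|x|-4|B|\delta/\lambda-2\delta\ge\delta .
\]
The trial is therefore accepted, and \(|x|\) falls by at least \(\delta/2\).

It follows that there is a fixed \(n\) such that any run of \(n\) favorable dates includes a visit to \(\{R\le\eta\}\). Each successive block of \(n\) dates is such a run with conditional probability at least \((\delta f(\delta)/2)^n\). This bounds the expected wait. ■

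**Proof of Lemma 7**

(a) We have \(r_k/r_{k+1}=b_k^4/b_{k+1}\) and \(r_{k+1}/D_k=b_{k+1}/b_k^3\). Now apply (L2).

(b) The index \(k(r)\) is nonincreasing in \(r\), and by (a) it changes by at most one when \(r\) is doubled. The ratios \(p_k/p_{k+1}\) and \(b_{k+1}/b_k\) are bounded and at least one. Finally, \(p_k\to0\), and \(p_k^{1/2}b_k^{23}\to0\) by (L3).

(c) For \(j\le k\) we have \(p_j\le C2^{k-j}p_k\) and \(D_j\ge8^{k-j}D_k\). Summing over \(j\) gives the first bound.

For \(s>1\), \(q(s)=0\). For \(s\le1\), let \(i\) be the largest index with \(D_i\ge s\). Then
\[
q(s)=\frac s2\sum_{j\le i}\frac{p_j}{D_j}\le Cp_i .
\]
By (a), \(i\ge k(s)-1\), so \(p_i\le Cp(s)\).

(d) The series defining \(F\) converges uniformly. So \(F\) is continuous, with \(F(0)=0\), and it is constant beyond \(r_0\). For \(r_{k+1}<r<r_k\),
\[
0\le F'(r)=9r^8\sum_{j\le k}r_j^{-7}\le18r .
\]
Thus \(F(r)\le9r^2\). Since \(G(r)\le r^2/2\), we get \(V\le9R^2\).

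For the lower bound, let \(0<r\le1\) and \(k=k(r)\). By (a) and (L3),
\[
F(r)\ge r_{k+1}^2\ge b_k^{-6}r^2\ge cp(r)r^2 .
\]
By (b), \(G(r)\ge cp(r)r^2\) as well. Since \(p_k\ge c2^{-k}\) and \(r<4^{-k}r_0\), we have \(p(r)\ge cr\). Both \(F\) and \(G\) are nondecreasing, and one of \(|x|\) and \(|z|\) is at least \(R/2\). Hence \(V\ge c\min\{R,1\}^3\). ■
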